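# The Cost of Hamilton-Jacobi Reachability on Every Dependency Graph: System Decomposition and Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi (HJ) reachability is usually computed on a grid whose size is exponential in the number of states. Chen, Herbert and Tomlin showed that certain reachable sets can be assembled exactly from self-contained subsystems. Shared inputs, reachable tubes and sparse chains have largely resisted such reductions. We show that this is unavoidable in the worst case, assuming the Strong Exponential Time Hypothesis (SETH). Fix any graph specifying which states, controls and disturbances enter each state equation, and allow all input-affine, Lipschitz, time-varying dynamics with that graph. We treat the reachable set of an intersection or a union of subsystem sets, and the reachable tube of any union of such intersections. Each problem has a width $w$, the largest dimension left after decomposition. For bang-bang inputs with sampling period $h$, the value can be computed to error $\epsilon$ in time $\epsilon^{-(w+1)}$, up to a polynomial in $1/h$ and the description length. Under SETH, no algorithm has exponent below $w-1$. For measurable inputs, the same lower bound holds and the upper bound is $3w/2+2$.

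## I. Introduction

A safety certificate is only as good as the model behind it, and realistic models have many states. HJ reachability [1], [2] handles nonlinear dynamics, bounded controls and adversarial disturbances. It is solved on a grid, however, so each added state multiplies the cost by the number of points per axis.

Large models are usually sparse. Chen, Herbert and Tomlin [3], following [4], exploited this without introducing error. When the unsafe set is an intersection of sets belonging to self-contained subsystems (SCSs), the backward reachable set is the intersection of their reachable sets. The paper [5] treats other targets, tubes and disturbances, and tabulates many cases in which reconstruction fails or is conservative. Schlosser and Korda [6] carried the idea to general graphs for systems without inputs, and noted that it gives no reduction for a chain. Other work addresses conflicts between subsystems over a shared control, known as leaking corners [7], [8], or accepts conservatism on chains [9].

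The failure of a reconstruction formula does not show that a problem is hard, and known lower bounds do not decide the matter. Oracle bounds for dynamic programming [10] hide information in a function of all the states, which a sparse system need not contain. NP-hardness results [11] give no exponent for a given structure. The closest result we know is for finite-state planning. Under a complexity assumption, Chen and Giménez [12] showed that a class of causal graphs is tractable exactly when its components have bounded size; see also [13]. That theorem has no adversary and gives no exponent for an individual graph.

This paper proves, for every graph, that the dimension left by SCS decomposition governs the worst-case cost of all algorithms, assuming SETH. With sampled inputs it gives the optimal exponent to within one. The dynamics range over input-affine, Lipschitz, time-varying systems. The decomposition identities we use are essentially those of [3]–[6], and our contribution is the converse.

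As is usual in fine-grained reductions [15], we distribute the variables of a formula among several registers. Here the registers are scalar states of an ODE, which causes three difficulties. A state must relay information without losing what it stores, for which we adapt the commutator technique of Ben-Or and Cleve [16]. A real-valued control can cancel a penalty in advance, which we prevent with a conserved sum. Some states can be moved only by the adversary, and we force the adversary to set them as the controller wishes.

The paper is organized as follows:

- Sections II and III define the problems, their width and their cost.
- Section IV proves the upper bounds.
- Section V proves the lower bounds, our main result.
- Section VI applies them to examples.

## II. Background

### A. Full System Dynamics

**Definition 1 (Full system).** The state $z\in\mathbb R^n$ satisfies

$$\dot z_v=f_v(s,z)+\sum_a g_{va}(s,z)\,a(s),\qquad s\in[0,1],\quad z(0)=0. \tag{1}$$

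There are finitely many measurable inputs $a(s)\in[-1,1]$. Each is a component of the control $u$ or of the disturbance $d$.

Other initial states are handled by translation. All data, including the functions describing unsafe sets, are bounded by $L$ and $L$-Lipschitz in $(s,z)$. Implied constants depend only on $L$ and the structure fixed in Section III.

### B. Backward Reachable Sets and Tubes

**Definition 2 (Value).** For the unsafe set $\{l\le0\}$, let

$$J_{\rm set}=l(1,z(1)),\qquad J_{\rm tube}=\min_{0\le s\le1}l(s,z(s)).$$

The value of either payoff is $V=\inf_\gamma\sup_u J(u,\gamma[u])$, where $\gamma$ ranges over nonanticipative disturbance strategies. The initial states with $V\le0$ form the backward reachable set (BRS) or tube (BRT), respectively.

**Definition 3 (Sampled value).** Let $h\le1$ be a power of two. In each period of length $h$, the players choose constant values $\pm1$ for their inputs, in a specified order and with perfect information. The value of this finite game is $V^h$.

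### C. The Full Formulation

The next two lemmas use standard tools, namely sum-up rounding [17] and Markov chain approximation [18].

**Lemma 1.** For either order of play, $|V-V^h|=O(h)$.

*Proof.* Given an input $a$, let $\hat a=\pm1$ on each period according to the sign of $\int_0^s(a-\hat a)$ at the start of that period. By induction, this integral stays in $[-2h,2h]$. Since $g(s,z(s))$ is Lipschitz in $s$, integration by parts and Gronwall's inequality show that replacing $a$ by $\hat a$ changes the trajectory by $O(h)$.

The value of $\hat a$ is known at the start of each period. Either player can therefore apply its optimal sampled strategy to the rounded inputs of its opponent. This secures $V^h$ up to $O(h)$. ∎

The proof uses only that the payoff is Lipschitz in the trajectory. Hence exchanging the players and negating the payoff negates the value. Problems in which the controller tries to reach a set are covered by exchanging the names of the players.

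**Algorithm 1 (Full formulation).** Let $\rho\le h$ be a power of two, and take a grid of spacing $\Theta(\rho\sqrt h)$.

1. For each period, grid point and input vector, compute the Euler path with step $\rho$.
2. Starting from $l(1,\cdot)$, run the max-min recursion backward, with multilinear interpolation at the path endpoints. For a tube, also take the minimum with $l$ at the nodes of each path.

**Lemma 2.** Given the data to accuracy $O(\rho)$, Algorithm 1 returns $V^h+O(\rho)$ in $O(\rho^{-n-1}h^{-n/2-1})$ operations. For $J_{\rm set}$, this many operations suffice for all final times that are multiples of $\rho$.

*Proof.* The recursion solves a game in which the state is rounded to the grid, randomly and without bias, after each period. For a tube, the disturbance may also stop at any node. The sums of the rounding errors form a martingale, whose maximum has expectation $O(\rho)$ by Doob's inequality. By Gronwall's inequality, the expected uniform distance between the rounded and exact trajectories under the same inputs is $O(\rho)$.

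Each player can thus reuse its optimal sampled strategy, viewed as a function of past inputs, at a loss of $O(\rho)$. For a tube, the disturbance stops at the node nearest the first time when $l\le V^h$ on the exact trajectory.

Only $O(\rho^{-n}h^{-n/2})$ grid points are reachable. Per point, the paths cost $O(1/\rho)$ and one recursion costs $O(1/h)$. There are $1/\rho$ final times. ∎

## III. Problem Formulation

### A. Definitions

**1) Dependency graph.** The vertices of a directed graph $G$ are the states and inputs, and every edge ends at a state. System (1) *respects* $G$ if $f_v$ and $g_{va}$ depend only on $s$, on $z_v$, and on those $z_p$ with $p\to v$, and if $g_{va}=0$ unless $a\to v$.

A vertex is *upstream* of a set if it has a path, possibly trivial, to that set. The states upstream of any set evolve independently of the other states, so they form an SCS.

Some states are designated as *outputs*. We assume that every state is upstream of an output and downstream of an input. Any other state is irrelevant or is a fixed function of time.

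**2) Unsafe sets.** Each output $i$ has a function $l_i$ of time and of the states upstream of $i$. Let $\mathcal M$ be a family of nonempty sets that cover the outputs, none containing another. We call its members *obstacles* and put

$$l=\min_{M\in\mathcal M}\max_{i\in M}l_i,\qquad \{l\le0\}=\bigcup_{M\in\mathcal M}\bigcap_{i\in M}\{l_i\le0\}.$$

We consider three problems:

- **(P1)** The BRS of an intersection, where $\mathcal M$ has one member.
- **(P2)** The BRS of a union, where all obstacles are singletons.
- **(P3)** The BRT, where $\mathcal M$ is arbitrary.

The setting of [3] corresponds to (P1) without disturbances. Steering into a box at the final time is (P2).

**3) Width.** Join two obstacles if some control is upstream of both. The connected components are the *control groups*. Within an obstacle, join two outputs if some disturbance is upstream of both. The components are its *disturbance groups*. An obstacle is *uncontrolled* if no control is upstream of it.

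**Definition 4 (Blocks and width).** A *block* is the set of states upstream of one of the following:

- for (P1), a disturbance group;
- for (P2), a control group;
- for (P3), a control group of controlled obstacles, or a disturbance group of an uncontrolled obstacle.

The *width* $w$ is the largest number of states in a block.

**4) Cost.** Fix $G$, $\mathcal M$ and one of the problems. An instance consists of a small $\epsilon>0$ and Boolean circuits that evaluate the data to accuracy $\epsilon^2$. Let $b\ge\log(1/\epsilon)$ be its length.

Let $\alpha$ be the infimum of the exponents $\kappa\ge0$ such that, for each $L$, some algorithm computes $V$ within $\epsilon$ in time $\epsilon^{-\kappa}\operatorname{poly}(b)$. Define $\alpha_{\rm s}$ in the same way for $V^h$, with time $\epsilon^{-\kappa}\operatorname{poly}(b,1/h)$. The polynomials may depend on $G$, $\mathcal M$ and $L$.

### B. Goals of This Paper

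SETH [14] states that for every $c<1$ there is a $k$ such that $k$-SAT with $m$ variables cannot be decided in time $O(2^{cm})$. For every $G$ and each of (P1)–(P3), we will prove

$$w-1\le\alpha_{\rm s}\le w+1,\qquad w-1\le\alpha\le\tfrac32w+2. \tag{2}$$

Only the lower bounds use SETH. Some unproved hypothesis is needed for them. The sampled game can be solved in space polynomial in $b$, $1/h$ and $1/\epsilon$, so P = PSPACE would give exponents independent of $G$.

## IV. Decomposition into Blocks

**Lemma 3.** Let $V_{\mathcal C}$ be the value when only the group $\mathcal C$ is retained in the payoff.

1. In (P2) and (P3), $V=\min_{\mathcal C}V_{\mathcal C}$ over the control groups.
2. In (P1), $V=\max_{\mathcal C}V_{\mathcal C}$ over the disturbance groups.
3. The tube value of an uncontrolled obstacle is $\min_s\max_{\mathcal C}V_{\mathcal C}(s)$. Here $\mathcal C$ ranges over its disturbance groups, and $V_{\mathcal C}(s)$ is the (P1) value with final time $s$.

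The same statements hold for sampled values.

*Proof.* By Lemma 1 it suffices to treat sampled games. In the first case the payoff is the minimum of the group payoffs, which gives "$\le$". Different groups use disjoint sets of controls. The controller can therefore play all their optimal strategies at once, which gives "$\ge$". The second case follows by exchanging the players. In the third, only the disturbance matters, so we interchange the minima over $d$ and $s$ and apply the second case. ∎

**Theorem 1 (Upper bounds).** For every $G$ and each of (P1)–(P3), $\alpha_{\rm s}\le w+1$ and $\alpha\le3w/2+2$.

*Proof.* Take $\rho$ to be a sufficiently small constant multiple of $\epsilon$, rounded to a power of two. If the inputs are measurable or $h<\rho$, Lemma 1 lets us use $h=\rho$. Each value in Lemma 3 involves one block, and $V_{\mathcal C}(s)$ is Lipschitz in $s$. By Lemma 2 the total number of operations is $O(\epsilon^{-w-1}h^{-w/2-1})$. ∎

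**Algorithm 2 (Block formulation).** Run Algorithm 1 on each block, and combine the results by Lemma 3.

## V. Lower Bounds

Fix a block with $w\ge2$ states, since the bound is trivial for $w=1$. All other states receive zero dynamics, and "state" now means a state of this block.

Let $\Phi$ be a $k$-CNF formula with $m$ variables and $N\le\operatorname{poly}(m)$ clauses. Estimates are asserted for $m$ sufficiently large in terms of $G$ and $k$.

### A. Programs

We describe the hard systems by programs with at most $K=C(N+1)$ instructions, where $C$ depends only on $G$ and $\mathcal M$. Let $h$ be the largest power of two not exceeding $1/(4mK)$, let $\mu=\lceil m/(w-1)\rceil$, and set

$$\theta=h^{2n},\quad \omega=\theta^{6n},\quad \sigma=2^{-\mu}\omega^5,\quad \tau=4^{-|\mathcal M|}\sigma,$$

$$\eta=\theta^3\tau,\quad \delta=\theta^2\eta,\quad \epsilon=\theta^2\delta.$$

Then $K\theta\to0$ as $m\to\infty$, and

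$$1/h\le\operatorname{poly}(m),\qquad 1/\epsilon\le2^{m/(w-1)}\operatorname{poly}(m). \tag{3}$$

Below, $F:\mathbb R\to[-\theta,\theta]$ is $\theta$-Lipschitz. Functions such as $\theta y$ and $\theta|y|$ are extended by constants outside $[-1,1]$. There are four instructions.

- **Shear.** For $p\ne q$ with $p$ upstream of $q$, add $F(z_p)$ to $z_q$.
- **Flow.** Apply the time-one map of $\dot y=F(y)$ to one coordinate. The displacement of $y$ lies between $F(y)/2$ and $2F(y)$, since $|F|$ changes by a factor of at most $e^\theta$ along the flow.
- **Move.** Fix an input $a$ and a vector $c$ supported on its children, with $\|c\|_\infty\le\theta$. The owner of $a$ chooses $\xi\in[-1,1]$, and $\xi c$ is added to $z$.
- **Check.** Fix an obstacle $M$ and closed sets $S_i(\lambda)\subseteq\mathbb R$ for $i\in M$. Here $\lambda$ ranges over a closed interval $I\subseteq[-1,1]$, and distances to the sets are 1-Lipschitz in $\lambda$. Unspecified sets are empty. The state is unchanged, and the *defect* of the check is
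$$\max_{\lambda\in I}\min_{i\in M}\min\{1,\operatorname{dist}(z_i,S_i(\lambda))\}.$$

A program starts at $z=0$ and is played with perfect information.

**Lemma 4.** Every such program is executed during $[0,1/2]$ by a system that respects $G$, with $L$ depending only on $G$. The $l_i$ can be chosen so that $J_{\rm tube}$ is $-\theta$ times the largest defect. For that payoff, or any $O(1)$-Lipschitz function of the final state, $V$ equals the value of the program and $|V^h-V|\le\epsilon$.

*Proof.* Divide time into slots of length $h$. On each slot let $\beta$ be the tent function with integral one. A flow, or a shear along an edge, is produced in one slot by $\dot z_q=\beta(s)F(z_p)$, with $p=q$ for a flow. If $F$ and its Lipschitz constant are at most $h^2$, this field is $O(1)$-Lipschitz in $(s,z)$ and has size at most $2h$. The state then stays in $[-h,h]^n$.

For a shear along a longer simple path $p\to\cdots\to r\to q$, perform

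$$z_q\mathrel{-}=h^2z_r;\quad z_r\mathrel{+}=h^{-2}F(z_p);\quad z_q\mathrel{+}=h^2z_r;\quad z_r\mathrel{-}=h^{-2}F(z_p). \tag{4}$$

The second and fourth operations are implemented recursively. The result adds $F(z_p)$ to $z_q$ and restores every other coordinate, whatever its value. It takes at most $3\cdot2^n$ slots. All elementary functions satisfy the bound $h^2$ because $\theta=h^{2n}$.

A move uses $2m$ slots, with

$$\dot z=\frac{2^{-t}}{1-4^{-m}}\,\beta(s)\,a(s)\,c$$

in slot $t$. Measurable inputs produce exactly the values $\xi\in[-1,1]$. Sampled inputs produce $4^m$ equally spaced values, including both endpoints.

A check uses three slots with zero dynamics. For $i\in M$ put

$$l_i=-\theta\chi(s)\min\{1,\operatorname{dist}(z_i,S_i(\lambda(s)))\}.$$

Here $\chi$ rises linearly from 0 to 1, stays at 1 while $\lambda$ traverses $I$, and returns to 0. All other $l_i$ vanish, as do all $l_i$ outside checks. Every other obstacle contains an output outside $M$ and so contributes zero. This gives the stated payoff.

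The program needs at most $2mK$ slots. Each move is determined by one input on its own time interval, so either player can implement any program strategy nonanticipatively. Hence $V$ is the program value. By Gronwall's inequality the payoff is $O(1)$-Lipschitz in each move. Sampling therefore changes the value by $O(K4^{-m})\le\epsilon$. ∎

Both reductions use the following constructions.

**Pushes.** Let $A$ be the set of states downstream of a control, and $B$ the remaining states. For $v\in A$, fix a shortest path from the controls to $v$. For $v\in B$, fix one from the disturbances. Its length is the *depth* of $v$, and its first state $q$ is the *gateway* of $v$. The gateway has depth one and belongs to the same set, $A$ or $B$, as $v$.

A *push* on $v$ with range $R\le\theta^2$ lets the corresponding player add any $x\in[-R,R]$ to $z_v$. If $q=v$, this is a move. Otherwise we use

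$$z_v\mathrel{-}=\theta z_q;\qquad z_q\mathrel{+}=x/\theta;\qquad z_v\mathrel{+}=\theta z_q. \tag{5}$$

The only side effect is to add $x/\theta$ to $z_q$. Thus, when states are pushed in order of decreasing depth, no push alters a state already treated.

**Ranges.** The strategies below begin with at most $n+1$ stages. Put $S=\max(\|z\|_\infty,Z)$ at the start of a stage, for a given $Z$. In each stage the amounts pushed or transferred will be $O(S/\theta)$, with side effects $O(S/\theta^2)$. A stage then multiplies $S$ by at most $\theta^{-3}$. Consequently,

$$\text{all these amounts and all coordinates stay below } Z/\omega. \tag{6}$$

**Codes.** Distribute the variables of $\Phi$ among all states but one, with at most $\mu$ per state. Represent the assignments at a state by distinct *codes* $\nu\sigma$, where $\nu$ is an integer with $0\le\nu<2^\mu$. Codes are smaller than $\omega^5$. Let $P_{vj}$ be the set of codes at $v$ that satisfy clause $j$.

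A number is *near* a set if its distance from the set is at most $\tau/4$. For $P\subseteq\tau\mathbb Z$, let $\psi_P$ equal 1 within distance $\tau/8$ of $P$ and 0 beyond distance $\tau/4$, and let it be linear in the distance between these. The function $\eta\psi_P$ is allowed in a shear.

### B. Reachable Sets

**Lemma 5.** For a block of (P2), there is an instance with value at least $0$ if $\Phi$ is satisfiable, and at most $-\theta\delta$ otherwise, up to a sign determined by the block.

*Proof.* If $|A|\le1$, the group has one output and all other states lie in $B$. Every state is then downstream of a disturbance. In that case we exchange the players and negate that output's function. We may thus assume that $|A|\ge2$, and that every output of the group lies in $A$.

*Roots.* Consider the strongly connected components of the block that have no edge to another component. Each contains an output of the group, and so lies in $A$. In each, choose a state of greatest depth and call it a *root*.

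No root is the gateway of another state, since that state would be deeper and in the same component. Pushes on non-roots therefore preserve

$$Q=\sum_{r\text{ root}}z_r.$$

Join two roots if a control is upstream of both. This graph is connected. Indeed, every output of the group has a root downstream, and every root is downstream of such an output. If a control is upstream of two outputs, possibly equal, then all roots downstream of them are joined. Fix a spanning tree.

Along a tree edge $\{r,r'\}$, the controller can make a *transfer*, adding $x$ to $z_r$ and $-x$ to $z_{r'}$. To implement it, take paths from the common control, with first states $q,q'$. Use one move that adds $x/\theta$ to each state of $\{q,q'\}$. Surround it by shears as in (5), with opposite signs for $r$ and $r'$. If $q=r$ or $q'=r'$, move that root directly by $x$ or $-x$ instead. No root has a path to another root, so side effects fall only on non-roots in $A$.

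A *redistribution* with range $R$ consists of one transfer of range $R$ along each tree edge. It preserves $Q$, and it can realize any zero-sum change of the roots with $\ell_1$ norm at most $R$.

Let the state without variables be a root $r_0$. Assign to each state $v$ a downstream root $r(v)$.

*The program.*

1. **Dictation.** Treat the states $v\in B$ by decreasing depth, and write $r=r(v)$. If there are several roots, put $y=z_r-\theta z_v$ and give the controller a transfer at $r$. Otherwise fix a non-root $p\in A$, put $y=z_r+\theta z_p-\theta z_v$, and give the controller a push on $p$. The range is $\omega^4$. The disturbance then pushes $v$ with range $\omega^3$. Finally, use shears to replace $z_r$ by $y$, apply the flow of $\theta|\cdot|$, and undo the shears. This raises $Q$ by between $\theta|y|/2$ and $2\theta|y|$.

2. **Loading.** The controller makes a redistribution, then pushes the non-roots of $A$ by decreasing depth. The ranges are $\omega^4$.

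3. **Clauses.** For each clause $j$, the controller first makes a redistribution with range $4\eta$. Then, for every non-root $v$, add the *credit* $\eta\psi_{P_{vj}}(z_v)$ to $z_{r(v)}$. At every root $r$, apply the flow of $-\theta\min\{\eta,\operatorname{dist}(\cdot,\Lambda_{rj})\}$, where
$$\Lambda_{rj}=\bigcup_{\nu\in\mathbb Z}\Big[\nu\sigma+\eta\big(\mathbf 1_{r=r_0}-\mathbf 1_{\nu\sigma\in P_{rj}}\big),\ \nu\sigma+\frac{\tau}{8n}\Big].$$
Then subtract the credits.

4. **Balancing.** The controller makes a redistribution with range $\omega$.

Under any play, step 3 never raises $Q$, and it lowers $Q$ by at most $nN\theta\eta\le\eta$. It changes each coordinate by $O(N\eta/\theta)\le\tau/16$. Before step 4, all coordinates are $O(K\omega^3/\theta)\le\omega^2$, so the controller can make the roots equal.

We make the payoff $\min_r z_r$ as follows. For each root $r$, select an output $i$ of the group in its component. If $i\ne r$, execute

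$$z_i\mathrel{+}=z_r;\qquad z_r\mathrel{-}=z_i;\qquad z_i\mathrel{+}=z_r$$

during $[1/2,1]$. This leaves the old value of $z_r$ in $z_i$. These shears use (4) with gain 1, on a bounded number of slots of fixed length. Thus $L$ still depends only on $G$, and the coordinates remain $O(h)$. Put $l_i=z_i$, clipped to $[-1,1]$, for the selected outputs, and $l_i=1$ for all others. With optimal balancing, the payoff is $Q$ divided by the number of roots.

*Suppose $\Phi$ is satisfiable.* Fix a satisfying assignment. In the dictation stage for $v$, let $x^*$ be the push that would put $z_v$ on its code. The controller sets $y=\theta x^*$. If the disturbance pushes by $x$, then $Q$ rises by at least $\theta^2|x-x^*|/2$.

If $Q$ ever reaches $\eta$ during dictation, the controller makes zero moves until step 4 and finishes with $Q\ge0$.

Otherwise every state of $B$ ends within $2\eta/\theta^2\le\tau/16$ of its code. In step 2 the controller puts every state of $A\setminus\{r_0\}$ exactly on its code. Then $z_{r_0}\in\sigma\mathbb Z+Q$, with $0\le Q<\eta$. The amounts needed in these stages are $O(S/\theta)$, so the ranges suffice by (6) with $Z=\omega^5$.

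For clause $j$, choose a state $v$ whose code satisfies it. Relative to the loaded values, the controller shifts $\eta$ from $r(v)$ to $r_0$. If $v$ is a root, $\Lambda_{vj}$ allows this deficit. Otherwise $z_v$ is within $\tau/8$ of its code, and its credit repays the deficit. All offsets from $\sigma\mathbb Z$ are at most $(n+2)\eta$. Each root therefore lies in $\Lambda_{rj}$ when its flow is applied, and $Q$ stays nonnegative.

*Suppose $\Phi$ is unsatisfiable.* In each dictation stage the disturbance pushes by $y/\theta$, which makes $y$ zero. This is within range by (6) with $Z=\omega^4$. Thus $Q=0$ at the start of step 3.

Assume that the final $Q$ exceeds $-\delta$. Fix a clause $j$, and let $\tilde z_r$ be the root values after its credits are added. Each $\tilde z_r$ is within $2\theta\eta$ of an interval of $\Lambda_{rj}$, say the one with index $\nu_r$. Since

$$\Big|\sum_r\tilde z_r\Big|\le n\eta,\qquad |\tilde z_r-\nu_r\sigma|\le\frac{\tau}{8n}+\eta,$$

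we have $\sum_r\nu_r=0$. Summing the left endpoints of the intervals and using $Q\le0$ gives

$$\sum_{v\text{ non-root}}\psi_{P_{vj}}(z_v)+\sum_r\mathbf 1_{\nu_r\sigma\in P_{rj}}\ \ge\ 1-2n\theta>0.$$

Hence some $z_v$ is near $P_{vj}$ during round $j$. At the start of step 3, it was within $\tau/4+\tau/16<\sigma/2$ of the same code. The codes nearest to the coordinates at that time thus satisfy every clause, a contradiction. So $Q\le-\delta$, and the payoff is at most $-\delta/n\le-\theta\delta$. ∎

### C. Reachable Tubes

For an obstacle $M$ and a state $v$ upstream of it, choose $r_M(v)\in M$ downstream of $v$. Take $r_M(v)=v$ when $v\in M$.

**Lemma 6.** Let sets $P_v\subseteq\tau\mathbb Z$ be given for the states upstream of $M$. There is a *test*, consisting of boundedly many instructions, that restores the state and has these properties:

1. If no $z_v$ is near $P_v$, some defect is at least $\eta/2$.
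2. If some $z_v$ is within $\eta/2$ of $P_v$, and $z_{r_M(v)}$ is within $\eta/2$ of $\tau\mathbb Z$, all defects vanish.

*Proof.* Repeat the following for every sign vector $\varsigma\in\{\pm1\}^M$. For each $v\notin M$ upstream of $M$, add $\varsigma_i\eta\psi_{P_v}(z_v)$ to $z_i$, where $i=r_M(v)$. Make a check with the sets

$$S_i=\{y:\varsigma_i y\in\tau\mathbb Z+[\eta/2,2n\eta]\}\cup\{y:\operatorname{dist}(y,P_i)\le\tau/8\}.$$

Then undo the shears.

In the first case the shears add nothing. Choose each $\varsigma_i$ so that $\varsigma_i z_i$ has nonpositive offset from a nearest multiple of $\tau$. Every $z_i$ is then at distance at least $\eta/2$ from $S_i$.

In the second case, put $i=r_M(v)$. If $v=i$, the sheared coordinate lies in the second part of $S_i$. Otherwise $\varsigma_i z_i$ increases by between $\eta$ and $n\eta$, so the coordinate lies in the first part. ∎

**Lemma 7.** For a block of (P3) that comes from controlled obstacles, there is an instance with value $0$ if $\Phi$ is satisfiable, and at most $-\theta\delta$ otherwise.

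*Proof.* We use the payoff of Lemma 4 and a program with three steps.

*Step 1: dictation.* Treat the states $v\in B$ by decreasing depth. In stage $t$, put $R_t=10^{-t}\omega$. Choose an obstacle $M$ of the group downstream of $v$. Let $r=r_M(v)$, and let $o\in M\cap A$ have least depth. A push on $o$ changes no other state of $M$ and no state of $B$. Define

$$y=\begin{cases}\theta z_v&\text{if }r=o,\\ z_v&\text{if }r=v,\\ z_r+\theta z_v&\text{otherwise,}\end{cases}\qquad\Delta=z_o-y.$$

The controller pushes $o$ with range $\omega^4$. The disturbance then pushes $v$ with range $\omega^3$. Its push $x$ lowers $\Delta$ by $\kappa x$, where $\kappa\in\{\theta,1,\theta+1/\theta\}$ is known.

If $r=o$, subtract $\theta z_v$ from $z_o$ permanently, and put $\bar z=0$ and $I=\{0\}$. Otherwise replace $z_r$ by $y$ until the end of the stage, and put $\bar z=y$ and $I=[-R_t,R_t]$. In both cases $z_o-\bar z$ now equals $\Delta$.

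The controller pushes $o$ again, with range $R_t$. A check follows, with

$$S_o(\lambda)=\{0\}\cup\{x:|x-\lambda|\ge R_t+2\delta\}$$

and, if $r\ne o$, with $S_r(\lambda)=\{x:|x-\lambda|\ge\delta\}$. These definitions give two facts, the second by taking $\lambda=\bar z$:

- (a) The defect is zero if $z_o=0$, or $|z_o-\bar z|\ge R_t+3\delta$, or $|z_o|\ge3R_t$.
- (b) The defect is at least $\delta$ if $|\bar z|\le R_t$, $|z_o-\bar z|\le R_t$ and $|z_o|\ge\delta$.

*Step 2: loading.* The controller pushes the states of $A$ by decreasing depth, with range $\omega^4$. Each is then tested separately for being near $\sigma\mathbb Z$. Such a test uses any obstacle of the group downstream of the state, with all other sets $P_v$ empty.

*Step 3: clauses.* Fix a spanning tree of the control group, with edges $e=1,\dots,E$. Put $\sigma_e=4^{-e}\sigma$ for $0\le e\le E$, so that $\sigma_e\ge4\tau$. For an edge $e=\{M,M'\}$, choose a common control, and children $q_e,q'_e$ of it that are upstream of $M,M'$, respectively. The *$e$-move* adds one amount in $[-\sigma_e,\sigma_e]$ to each state of $\{q_e,q'_e\}$. Identify the two orientations of $e$ with the signs $\pi_e=\pm1$.

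For each clause $j$, do the following.

(i) For $e=1,\dots,E$, make the $e$-move. Test each of $q_e,q'_e$ for being near $\sigma_{e-1}\mathbb Z\pm\sigma_e$.

(ii) Run one test at every obstacle $M$ of the group. Its set $P_v$ consists of the numbers

$$\nu\sigma+\sum_{e:\,v\in\{q_e,q'_e\}}\pi_e\sigma_e\qquad(\nu\in\mathbb Z,\ \pi_e=\pm1) \tag{7}$$

that meet at least one of three conditions:

- $\nu\sigma\in P_{vj}$;
- $|\nu\sigma|\ge10^{-n-1}\omega$;
- some edge in the sum is incident to $M$ and points away from it.

The representation (7) is unique.

(iii) For $e=E,\dots,1$, make the $e$-move. Test each of $q_e,q'_e$ for being near $\sigma_{e-1}\mathbb Z$.

*Suppose $\Phi$ is satisfiable.* Fix a satisfying assignment. In step 1 the controller sets $\Delta=\kappa x^*$, where $x^*$ would put $z_v$ on its code. After the disturbance's push, $\Delta=\kappa(x^*-x)$.

If $|\Delta|<3\delta$, the controller returns $z_o$ to zero. The check passes, and $z_v$ is within $3\delta/\theta\le\eta/2$ of its code. If this happens at every stage, the controller loads the codes of $A$ exactly. The ranges suffice by (6) with $Z=\omega^5$.

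At the first stage with $|\Delta|\ge3\delta$, the controller instead pushes by $R_t$ in the direction of $\Delta$. The check passes by (a). This push displaces $o$ and its gateway by at least $R_t$. In later stages, the controller makes no first push. Its second push is zero if the current $o$ is one of these displaced states, and otherwise returns $z_o$ to zero. Apart from that one displacement, all coordinates remain below $\omega^2$, by the estimate (6) with $Z=\omega^3$. All later dictation checks therefore pass by (a). In step 2 the controller rounds the states of $A$ to $\sigma\mathbb Z$. One of them then meets the second condition in (ii).

In either case, each clause has a state meeting the first or second condition. The controller orients the tree toward an obstacle downstream of that state. It plays $\pi_e\sigma_e$ in (i) and reverses these moves in (iii). Every other obstacle has an outgoing edge. The states of $A$ lie exactly on $\tau\mathbb Z$, and $A$ is closed downstream. A state of $B$ is relied on only when all of $B$ is within $\eta/2$ of its codes. By Lemma 6, all defects vanish.

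*Suppose $\Phi$ is unsatisfiable.* The disturbance always pushes so that $\Delta=0$. Assume that all defects are below $\delta$. We argue inductively over the stages. Fact (b) forces the controller's second push to end with $|z_o|<\delta$, so (6) continues to apply with $Z=\omega^4$. This keeps the disturbance's pushes within range and keeps $|\bar z|\le R_t$. All coordinates stay below $\omega^2$ for the rest of the program, so the second condition in (ii) never applies.

By Lemma 6, every test finds a state near its set. After loading, each $v\in A$ is thus near some $\nu_v\sigma$. Before an $e$-move in (i), both moved states are near multiples of $\sigma_{e-1}=4\sigma_e$. The range and the following tests force these nearby points to change by the same amount $\pi_e\sigma_e$. In (iii), the only multiple of $\sigma_{e-1}$ within reach is the previous one. By induction, during every execution of (ii) each $v\in A$ is near the number (7), with $\nu=\nu_v$ and consistent signs. The states of $B$ do not move.

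Every oriented tree has a vertex with no outgoing edge. At that obstacle the test must find the first condition. Hence the codes nearest to the loaded coordinates satisfy every clause, a contradiction. Some defect is therefore at least $\delta$. ∎

### D. The Main Result

**Theorem 2 (Lower bounds).** Assume SETH. For every $G$ and each of (P1)–(P3), $\alpha\ge w-1$ and $\alpha_{\rm s}\ge w-1$.

*Proof.* Take a largest block. Lemma 5 gives an instance for (P2), and for (P1) after exchanging the players and negating the payoff. Lemma 7 covers the controlled blocks of (P3).

For a block from an uncontrolled obstacle $M$, take the (P1) instance with output set $M$. Replace its $l_i$ by $l_i+C'(1-s)$, where $C'$ bounds their rates of change along trajectories. Put $l_i=C'+1$ outside $M$. The minimum over time is attained at $s=1$, and no other obstacle lowers it. This is a (P3) instance with the same payoff.

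In all cases, $L$ is independent of $k$ and $\Phi$. The data can be evaluated by circuits constructed in time $\operatorname{poly}(m)$. Indeed, one finds the current slot, decodes boundedly many neighboring lattice points, and evaluates a clause and a few piecewise linear functions.

The satisfiable and unsatisfiable cases are separated by a gap of $\theta\delta>4\epsilon$, and $|V^h-V|\le\epsilon$. An $\epsilon$-approximation of either value therefore decides $\Phi$. By (3), an algorithm with exponent $\kappa<w-1$ would solve $k$-SAT in time $2^{\kappa m/(w-1)}\operatorname{poly}(m)$ for every $k$. This contradicts SETH. ∎

Theorems 1 and 2 together give (2).

## VI. Examples

The table lists widths, with positions as outputs in the vehicle models. The lower bounds concern the worst dynamics with each graph, and need not hold for the particular vehicle. For sampled inputs, (2) separates any two problems whose widths differ by at least three.

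| Dependency graph | (P1) | (P2) | (P3), one obstacle |
|---|---|---|---|
| 6D Acrobatic Quadrotor [3] | 4 | 6 | 6 |
| The same with a torque disturbance | 6 | 6 | 6 |
| 10D Near-Hover Quadrotor [5], separate inputs per axis | 4 | 4 | 10 |
| $k$ chains of length $d$ with one shared control | $d$ | $kd$ | $kd$ |
| Chain $u\to z_1\to\cdots\to z_n$ with output $z_n$ | $n$ | $n$ | $n$ |

### A. Leaking Corners and Chains

In the fourth row, the subsystems share a single scalar control. With sampled inputs, avoiding an intersection at the final time has exponent at most $d+1$. Under SETH, steering into one has exponent at least $kd-1$. Thus no general repair of leaking corners can run at the cost of the subsystems.

In the last row, each equation involves at most two states, and the hard instances use a fixed half-space as the unsafe set. Under SETH the exponent is still at least $n-1$. Bounded degree and treewidth one therefore do not remove the curse of dimensionality.

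### B. Safety over a Time Interval

Consider $k$ independent vehicles, each with $d$ states, one output and its own control. Forbid vehicles $i$ and $i+1$ from being in their conflict zones at the same time. Each obstacle involves only two vehicles, but there is one control group. The tube therefore has width $kd$.

The difference between (P1) and (P3) cannot be removed by taking the union of BRSs over time, even when all of them are nonempty (compare [5, Table III]). For example, let $\dot x=1$ and $\dot y=u$, with unsafe set

$$\{x=\tfrac12,\ y\le0.4\}\cup\{x=1,\ y\ge-0.4\}.$$

Every trajectory from the origin enters this set, but there is no single time at which all of them lie in it.

## VII. Conclusions and Future Work

For input-affine, Lipschitz, time-varying systems, the width left by SCS decomposition determines, under SETH, the optimal exponent of (P1)–(P3) to within one for sampled inputs. For measurable inputs it determines the exponent up to a factor of $3/2$ and an additive constant. A method with a worst-case exponent below $w-1$ must use more than the dependency graph, for example linearity, symmetry or smoothness.

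Three questions remain. The first is the exact exponent for measurable inputs. The second is the cost for autonomous systems with a given graph, since our hard instances use a common clock. The third is the classification of two-player BRSs whose unsafe sets mix unions and intersections.
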